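# Change-point estimators computed by reweighted ridge iteration: tuning thresholds in the Gaussian mean model

Claude

*Autonomous unpublished manuscript*

**Abstract.** A non-convex penalized likelihood for change points has many local solutions, and the estimator actually reported is the one that an algorithm reaches. We identify it for the unperturbed reweighted ridge algorithm, started from the data or from equal weights, in the Gaussian mean model with finitely many fixed changes. The penalty is the bridge with exponent $\gamma\in(0,1)$, or the logarithmic or unbounded penalty ($\gamma=0$), with tuning parameter $\lambda=n^\alpha$. Under a sign condition that every monotone signal satisfies, the limit has the true number of change points, with consistent locations and sizes, if
$$\max\{0,\,3\gamma/2-1\}<\alpha<8/(14-7\gamma+\gamma^2).$$
Above this range every change is erased. Below it, pure noise produces polynomially many changes. With a smaller upper limit, no sign condition is needed. For the bridge penalty, the range includes values at which the global minimizer is inconsistent. When the algorithm is started from the data, its location errors in this range are of order $\sqrt\lambda/\log\lambda$ and have a Laplace limit that does not involve the jump sizes.

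*Keywords:* change point; local solution; majorization-minimization; penalized likelihood; phase transition

## 1. Introduction

Change points can be estimated by penalizing the differences of neighboring parameters. Ng, Lee and Lee [15] study this approach with the bridge and unbounded penalties. For $\lambda=n^\alpha$ and $\gamma/2<\alpha<1$, they show that local solutions inside a search space have at most twice the true number of change points. After the penalty is modified near the origin, these solutions estimate the number, locations and sizes consistently, which is called true identification. The search space excludes short segments and small jumps. Their majorization-minimization algorithm does not enforce these restrictions, and their simulations start it from the output of a dynamic programming method.

This leaves a question. *Which local solution does the algorithm find when it is given no preliminary segmentation?*

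The algorithm is the local quadratic approximation of [4,10], and is closely related to the reweighted least squares methods of [3,8]. Its logarithmic version is used for segmentation in [6,16]. Frommlet and Nuel [6] analyze its dynamics for orthogonal designs and study segmentation by simulation. Dai, Chen and Li [2] prove oracle properties when there are few parameters relative to the sample size. General theory for non-convex penalties uses an accurate initial estimator [5] or restricted strong convexity [13]. Here there is one parameter per observation, and neither is available. Sharp change-point results are known for global minimizers of criteria that penalize the segmentation itself [17,18], and [14] treats non-convex penalties that leave the criterion convex. A reweighted fused LASSO is examined numerically in [9]. These results do not determine the limit of the iteration considered here.

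We show that the algorithm has its own consistency range, different from that in [15]. For the unbounded penalty and monotone signals it is $0<\alpha<4/7$. For $4/7<\alpha<1$ a consistent local solution exists, but the algorithm returns a constant. For the bridge penalty with $\gamma=1/2$ the range is $0<\alpha<32/43$, although the global minimizer overfits when $\alpha<1/4$. Neither a search space nor a modified penalty is needed.

Inside the range, the final change points are exactly the steepest points of the first iterate near the true changes. Locating an edge at the steepest point of a smoother is an old idea [1], and kernel methods can match the parametric limit law [12]. Our work lies in showing that all later iterations preserve these points and remove everything else, and in finding when they fail to do so.

Section 2 gives the model and the algorithm, and Section 3 the results. Section 4 contains concluding remarks. Appendix A studies a single step of the algorithm, and Appendix B contains the proofs.

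## 2. Change-point problems

### 2.1. Model specification

Let $X_i=\mu_i+\epsilon_i$, $i=1,\dots,n$. An *edge* $i\in\{1,\dots,n-1\}$ joins observations $i$ and $i+1$. We assume throughout:

(R1) The $\epsilon_i$ are independent $N(0,\sigma^2)$, with $\sigma>0$ fixed.

(R2) The mean changes only at the edges $\tau_\ell=\lfloor nq^{(\ell)}\rfloor$, $\ell=1,\dots,k$. The number $k\ge0$, the fractions $0<q^{(1)}<\dots<q^{(k)}<1$ and the jumps $\Delta_\ell=\mu_{\tau_\ell+1}-\mu_{\tau_\ell}\ne0$ are fixed.

The following sign condition is used only where stated. Write $\bar\mu(i,j]$ for the average of $\mu_{i+1},\dots,\mu_j$.

(R3) For some $c>0$, all large $n$, all $\ell$ and all $0\le i<\tau_\ell<j\le n$,
$$\operatorname{sgn}(\Delta_\ell)\{\bar\mu(\tau_\ell,j]-\bar\mu(i,\tau_\ell]\}\ge c.$$

It holds if $k\le1$, if $\mu$ is monotone, or if $\mu$ is a single bump on a constant baseline.

### 2.2. Penalized likelihood estimation

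With $\xi_i=\theta_{i+1}-\theta_i$, the criterion is
$$Q_\lambda(\theta)=\frac12\sum_{i=1}^n(X_i-\theta_i)^2+\sum_{i=1}^{n-1}\mathcal P_\lambda(|\xi_i|),\qquad \lambda=n^\alpha,\quad 0<\alpha<1.$$
Write $\mathcal P_\lambda'(z)=\lambda z/\rho(z)$ and $p=2-\gamma$. Three penalties are considered.

*Bridge:* $\mathcal P_\lambda(z)=\lambda z^\gamma$ with $0<\gamma<1$, so $\rho(z)=z^p/\gamma$.

*Logarithmic:* $\mathcal P_\lambda(z)=\lambda\log z$, so $\rho(z)=z^2$. We set $\gamma=0$.

*Unbounded:* differentiating the formula in [15, Section 2.2] gives $\rho(z)=c_1(\sqrt{1+c_2z^2}-1)$ with constants $c_1,c_2>0$. Again we set $\gamma=0$.

In each case $\rho(z)\le Cz^p$, and $\rho(z)\asymp z^p$ on bounded sets. The function $e(z)=z\rho'(z)/\rho(z)$ is non-increasing with values in $(1,p]$. Its limit $e_\infty$ is $p$ for the first two penalties and $1$ for the third.

Since $\mathcal P'_\lambda(0+)=\infty$, we follow [15, Appendix A] and call a step vector a *local solution* if its levels locally minimize the criterion with its change points held fixed and the zero differences omitted. Change points placed anywhere within a small multiple of $n$ of the true ones give a local solution (Remark B.1). Local minimality alone therefore does not locate the changes.

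### 2.3. Algorithm

Given $\xi^t$, put $r_i^t=\rho(|\xi_i^t|)/\lambda$ and
$$\theta^{t+1}=\arg\min_\theta\Big\{\sum_i(X_i-\theta_i)^2+\sum_i(\theta_{i+1}-\theta_i)^2/r_i^t\Big\},\tag{2.1}$$
where $r_i^t=0$ forces $\theta_{i+1}=\theta_i$. Superscripts on $\theta,\xi,r$ denote iterations. This is Algorithm 1 of [15] with its numerical perturbation set to zero. Each step costs $O(n)$ operations.

We consider two initial values. The *data start* is the unpenalized estimator, $\xi_i^0=X_{i+1}-X_i$. The *flat start* is $\xi_i^0=1$.

## 3. Main results

Define
$$\alpha_-=\max\Big\{0,\frac{3\gamma}2-1\Big\},\qquad \alpha_1=\frac8{18-13\gamma+3\gamma^2},\qquad \alpha_+=\frac8{14-7\gamma+\gamma^2}.$$
Then $\alpha_-<\alpha_1<\alpha_+<1$. Unless stated otherwise, the results hold for all three penalties and both starts.

### 3.1. True identification by the algorithm

**Theorem 3.1.** *Suppose that $\alpha_-<\alpha<\alpha_1$, or that $\alpha_-<\alpha<\alpha_+$ and (R3) holds. With probability going to one:*

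(i) *The iterates converge to a local solution $\hat\theta$, and $\|\theta^t-\hat\theta\|_\infty\le n^C2^{-t}$ for all $t\ge1$ and a constant $C$.*

(ii) *The limit has exactly $k$ change points $\hat\tau_\ell$, and $|\hat\tau_\ell-\tau_\ell|\le\sqrt\lambda\log^4n$.*

(iii) *Each level of $\hat\theta$ differs from the sample mean of its segment by $O(\lambda/n)$.*

Thus any polynomial numerical accuracy is reached in $O(n\log n)$ operations, and the jump sizes have error $O_p(n^{-1/2}+\lambda/n)$. The global minimizer can behave quite differently.

**Proposition 3.1.** *For the bridge penalty with $\alpha<\gamma/2$ and any $\eta>0$, with probability going to one every global minimizer of $Q_\lambda$ has at least $n^{1-2\alpha/\gamma-\eta}$ change points.*

For every bridge penalty, $\alpha_-<\gamma/2<\alpha_1$. Hence, when $\alpha_-<\alpha<\gamma/2$, the algorithm identifies every signal satisfying (R2), while exact minimization identifies none.

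### 3.2. Locations of the change points

**Theorem 3.2.** *Assume the conditions of Theorem 3.1 and $k\ge1$.*

(i) *For the data start, let $\bar\rho=E\rho(|\epsilon_2-\epsilon_1|)$. The variables*
$$\frac{\sqrt{\bar\rho}\,\log\lambda}{e_\infty\sqrt\lambda}\,(\hat\tau_\ell-\tau_\ell),\qquad \ell=1,\dots,k,$$
*converge jointly to independent variables with density $\frac12\exp(-|x|)$.*

(ii) *For the flat start, with probability going to one the $\hat\tau_\ell$ equal the maximum likelihood change points computed with $k$ known.*

The limit in (i) does not involve $\Delta_\ell$. From the data start, the algorithm detects each change but attaches it to an unusually large noise difference nearby.

### 3.3. Beyond the range $(\alpha_-,\alpha_+)$

**Theorem 3.3.** (i) *If $\alpha>\alpha_+$, then for every signal satisfying (R2), with probability going to one the iterates converge to the constant $\bar X$.*

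(ii) *Condition (R3) cannot be omitted from Theorem 3.1. Let $\mu$ have levels $0,1,-1$ on three equal segments, and let $\alpha<\alpha_+$ be sufficiently close to $\alpha_+$. With probability going to one, $\xi_i^t\to0$ for all $i\le n/2$.*

**Theorem 3.4.** *Consider the bridge penalty with $\gamma>2/3$, and let $\alpha<\alpha_-$ and $k=0$. For any $\eta>0$, with probability going to one every limit point of the iterates has at least $n^{1-\alpha/\alpha_--\eta}$ change points.*

Over the signals satisfying (R3), these theorems decide true identification for every $\alpha\in(0,1)$ other than the endpoints.

Here is an informal explanation. Away from the changes, step $t$ smooths the noise with bandwidth $H_t$, where
$$H_0=1,\qquad H_{t+1}=\lambda^{1/2}H_t^{3p/4}.\tag{3.1}$$
The noise is removed if $H_t$ reaches $n$, which gives $\alpha_-$. In the second step, the weights created by the noise draw most of each jump away from its location. The largest difference falls to about $\lambda^{-1/2-p/8}$. A difference of size $z$ can recover only if $z^{p-1}n/\lambda$ is large, which gives $\alpha_+$.

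## 4. Concluding remarks

The tuning range of the computed estimator cannot be read from the existence of a consistent local solution or from the global minimizer. The choice between two uninformative starts leaves the range in Theorem 3.1 unchanged, but changes the order of the location error.

We have not treated the endpoints, a positive numerical perturbation, data-driven tuning or other likelihoods. For signals violating (R3), the exact behavior between $\alpha_1$ and $\alpha_+$ also remains open.

## Appendix A: A single ridge step

Put $L=\log n$ and $W_i=\epsilon_1+\dots+\epsilon_i$. For the flat start, put $\bar\rho=\rho(1)$. The following events have probability going to one.

(E1) $|W_j-W_i|\le L|j-i|^{1/2}$ for all $i,j$.

(E2) On every integer interval of length $d\ge L^3$, $\max|W-f|\ge\sqrt d/L^2$ for every affine $f$.

(E3) Every sum of $d$ consecutive terms $\rho(|\xi_i^0|)-\bar\rho$ has absolute value at most $L^2\sqrt d$.

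The first is a Gaussian union bound. For (E2), the interval contains $\lfloor L^2\rfloor$ disjoint blocks of length $2b$, where $b=\lfloor d/(2L^2)\rfloor$. Their second differences $W_{u+2b}-2W_{u+b}+W_u$ are independent, and each exceeds $4\sqrt d/L^2$ in absolute value with probability at least $1/2$. A union bound over intervals completes the argument. For (E3), apply Bernstein's inequality to odd and even terms separately; the $k$ terms at true changes are $O_p(1)$. We work on these events, with $n$ large.

Let $\theta$ solve (2.1) for arbitrary $r\ge0$, and put $S_i=\sum_{j\le i}(\theta_j-X_j)$. The normal equations give $S_0=S_n=0$ and
$$\xi_i=r_iS_i,\qquad (2+r_i)S_i-S_{i-1}-S_{i+1}=X_{i+1}-X_i.$$
Let $G$ be the inverse of this symmetric tridiagonal matrix, extended by zero, and write $\Gamma(j)=G(j,j)$. The next proposition uses standard Green function arguments. Its bounds are uniform in $r$, so $r$ may depend on the data.

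Call $r$ *$d$-dense* if its sum over any $d$ consecutive edges is at least $1/d$. This is vacuous for $d\ge n$.

**Proposition A.1.**

(i) *$G(\cdot,j)$ is non-negative, unimodal with maximum $\Gamma(j)\le n$, and 1-Lipschitz. Moreover,*
$$\sum_ir_iG(i,j)\le1,\qquad |i-j|\,G(i,j)\le\Gamma(i)\Gamma(j).$$

(ii) *If $1\le d\le\min(j,n-j)$ and $R=\sum_{|i-j|\le d}r_i$, then $(R+2/d)^{-1}\le\Gamma(j)\le d+1/R$.*

(iii) *If $r$ is $d$-dense, then $G(i,j)\le4d\,2^{-|i-j|/(2d)}$.*

(iv) *$S_j=\sum_\ell\Delta_\ell G(j,\tau_\ell)+N_j$, where $|N_j|\le L\sqrt{2\Gamma(j)}$. Also $|S_j-S_{j-1}|\le3L$ and $|\xi_j|\le3L$.*

(v) *Suppose $k=0$, $1\le H\le n/2$, $\max|S_i|\le BH^{1/2}$ and $\max|\xi_i|\le BH^{-3/2}$. Then $\max|\theta_i-\mu_i|\le C(B+L)H^{-1/2}$.*

**Proof.** Put $g=G(\cdot,j)$, which is non-negative by the maximum principle. Define $\pi_i=r_ig_i$, $\pi_0=g_1$ and $\pi_n=g_{n-1}$. Summing the equations for $g$ shows that $\pi$ is a probability vector and
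$$g_i-g_{i+1}=\sum_{l>i}\pi_l\quad(i\ge j),\qquad g_i-g_{i-1}=\sum_{l<i}\pi_l\quad(i\le j).\tag{A.1}$$
This gives all of (i) except its last inequality. For $i\le j$, write $G(i,j)=u_iv_j$, where $u,v\ge0$ solve the homogeneous equation and $v_lu_{l+1}-u_lv_{l+1}=1$. The solution $l\mapsto v_iu_l-u_iv_l$ starts with the values $0,1$ at $i,i+1$ and is convex thereafter. Thus $v_iu_j\ge j-i$, as required.

For (ii), $1/\Gamma(j)$ is the minimum of $\sum(f_{i+1}-f_i)^2+\sum r_if_i^2$ subject to $f_j=1$ and $f_0=f_n=0$. Take $f_i=(1-|i-j|/d)_+$. The upper bound follows from $1\ge\sum r_ig_i\ge R(\Gamma(j)-d)$.

For (iii), (A.1) gives $g_i-g_{i+1}\ge g_{i+d}/d$ when $i\ge j$. Hence $g_{j+d}\le d$ and $g_j\le2d$. Summing over $d$ successive indices gives $g_i\ge2g_{i+2d}$. The left side is symmetric.

For (iv), summation by parts gives $N_j=\sum_i\pi_i(W_i-W_j)$, and (A.1) gives $\sum_i\pi_i|i-j|=2\Gamma(j)$. Apply (E1) and Jensen's inequality. The other bounds hold because $\theta_i\in[\min X,\max X]$.

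For (v), the average of $\theta-\mu$ over $\lceil H\rceil$ consecutive observations is $O((B+L)H^{-1/2})$. Its oscillation there is $O(BH^{-1/2})$. □

## Appendix B: Proofs of the main theorems

### B.1. Conventions

Constants $c,C>0$ do not depend on $n$ or $t$. Write $x\preceq y$ if $x\le L^Cy$, and $x\ll y$ if $x\le n^{-c}y$. The objects $S^t,G^t,\Gamma^t$ belong to the step that produces $\theta^t$ from $r^{t-1}$. Thus
$$|\xi_i^{t+1}|\le C|\xi_i^t|^p|S_i^{t+1}|/\lambda.\tag{B.1}$$
For $t\ge1$, Proposition A.1 gives $r_i^{t-1}\le CL^2/\lambda$ and
$$|\xi_i^t|\le\sum_\ell|\Delta_\ell|+L(2r_i^{t-1})^{1/2}\le M_0:=1+\sum_\ell|\Delta_\ell|.$$
Consequently $r_i^t\asymp|\xi_i^t|^p/\lambda$, uniformly for $t\ge1$.

Put $a=3p/4$. The sequence (3.1) satisfies $H_t\ll H_{t+1}$ for each fixed $t$. Define
$$h=H_1=\sqrt\lambda,\qquad U=h^{1+p/4},\qquad \Lambda=\lambda H_2^{p-1}.$$
Comparing exponents of $h$ gives
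$$h\ll U\ll H_2\ll\lambda U^{p-1}\ll\Lambda\ll H_3,\qquad \lambda U^{p-1}=n^{\alpha/\alpha_+},\qquad\Lambda=n^{\alpha/\alpha_1}.\tag{B.2}$$
If $\alpha>\alpha_-$, the first index $T$ with $H_T\ge n$ is finite and does not depend on $n$.

Let $A_1=1$, $A_{t+1}=\max(1,a)A_t+17$ and $D_t=\lceil H_tL^{A_t}\rceil$. Let $\delta(i)$ be the distance from $i$ to the nearest true change, with $\delta(i)=\infty$ if $k=0$. Finally, put
$$\mathcal C_\ell=\{i:|i-\tau_\ell|\le L^2D_1\},\qquad\mathcal I_\ell=\{i:|i-\tau_\ell|\le L^2D_2\}.$$
Edges outside all $\mathcal I_\ell$ are called *outer*.

### B.2. Proofs

**Proof of Theorem 3.1.** If $k=0$, Lemma B.1 gives $|\xi_i^{T-1}|\preceq H_{T-1}^{-3/2}$, and always $|S_i^t|\le L\sqrt{2n}$. By (B.1), each further step multiplies $|\xi_i|$ by a factor $\preceq(H_{T-1}/H_T)^{3/2}\ll1$. Since $S_n=0$, the iterates converge to $\bar X$ at the stated rate.

Let $k\ge1$, and take $\hat\tau_\ell$ from Lemma B.2. Put $b_\ell^t=\xi^t_{\hat\tau_\ell}$. By Lemma B.3, after $O(L)$ steps we have $c\le|b_\ell^t|\le M_0$, and all other differences are $O(2^{-t})$.

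Let $n_\ell$ and $\bar X_\ell$ be the lengths and sample means of the segments defined by the $\hat\tau_\ell$. The average of $\theta^{t+1}$ on segment $\ell$ is
$$\bar X_\ell+(s_\ell-s_{\ell-1})/n_\ell,\qquad s_\ell=\lambda b_\ell^{t+1}/\rho(|b_\ell^t|),\quad s_0=s_{k+1}=0.$$
With $z_\ell=\bar X_{\ell+1}-\bar X_\ell=\Delta_\ell+o(1)$, it follows that
$$b^{t+1}=\Phi(b^{t+1},b^t)+O(n2^{-t}),\qquad \Phi(b',b)=z-\lambda B\big(b'_\ell/\rho(|b_\ell|)\big)_{\ell\le k},$$
where $B$ is a matrix of norm $O(1/n)$.

Thus, after $O(L)$ steps, $b^t$ stays in a small fixed ball around $(\Delta_\ell)$. On this ball, $\Phi-z$ and the Lipschitz constant of $\Phi$ are $O(\lambda/n)$. Hence $b\mapsto\Phi(b,b)$ has a unique fixed point $b^*$ there, and
$$\|b^{t+1}-b^*\|\le\tfrac14\|b^t-b^*\|+O(n2^{-t}).$$
This proves convergence, (ii) and (iii). The factor $n^C$ in (i) absorbs the first $O(L)$ steps. The limit satisfies the first-order conditions for its levels, and their Hessian is $\operatorname{diag}(n_\ell)+O(\lambda)$, which is positive definite. □

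**Remark B.1.** The fixed point and Hessian arguments need only $\lambda=o(n)$ and positions within a small multiple of $n$ of the true ones. Every such choice therefore gives a local solution, including when $\alpha>\alpha_+$.

**Proof of Proposition 3.1.** Let $d=\lceil(\lambda L^5)^{2/\gamma}\rceil$. Suppose that a minimizer $\theta$ and $\mu$ are both constant on $d$ consecutive observations. By (E2), some subinterval has $|\sum(X_i-\theta_i)|\ge\sqrt d/L^2$. Shift $\theta$ there by $d^{-1/2}L^{-2}$ in the direction of that sum. The quadratic term falls by at least $L^{-4}/2$, while the penalty rises by at most $2\lambda d^{-\gamma/2}\le2L^{-5}$. This is impossible, so $\theta$ has at least $n/d-k-1$ change points. □

**Proof of Theorem 3.2.** Part (i) follows from Lemma B.2, since the limit has its change points at the $\hat\tau_\ell$ defined there.

For (ii), we use the result of Yao and Au [19] that, under (R1) and (R2), the least squares change points with $k$ known are within $O_p(1)$ of the true ones. Uniformly over bounded shifts $j_\ell$, the residual sum of squares at $(\tau_\ell+j_\ell)$ exceeds that at $(\tau_\ell)$ by $-2\sum_\ell\Delta_\ell Z_\ell(j_\ell)+o_p(1)$, with $Z_\ell$ as in Lemma B.2. Each $\Delta_\ell Z_\ell$ has an almost surely unique maximizer, and its law does not depend on $n$. The two estimators therefore agree with probability going to one. □

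**Proof of Theorem 3.3.** Always $|S_i^t|\le Cn$. By (B.1), a difference tends to zero once
$$|\xi_i^t|^{p-1}n/\lambda\ll1.\tag{B.3}$$
If $\alpha>\alpha_+$, this holds at $t=2$ for every $i$, by (B.2) and Lemma B.1(iii). This proves (i).

For (ii), write $n=n^\eta\lambda U^{p-1}$ with $\eta>0$ small. Lemma B.1 gives
$$\sum_i|\xi_i^3|\le Cn\sum_ir_i^2\preceq n^\eta\{h/U+(U/H_2)^{p-1}\}+(n/H_3)^2\le n^{-c},$$
where $c$ does not depend on small $\eta$. Thus $\theta^3$ is uniformly within a negative power of $n$ of $\bar X$, and $|\bar X|\preceq n^{-1/2}$. On $\mathcal I_1$ we also have $|\sum_{j\le i}X_j|\preceq\sqrt n+H_2$. After decreasing $c$, it follows that $|S_i^3|\le n^{1-c}$ and $|\xi_i^3|\preceq n^{\eta-c}/U$ there. For small $\eta$, (B.3) holds on $\mathcal I_1$ at $t=3$, and on the outer edges at $t=2$. □

**Proof of Theorem 3.4.** Take $\mu=0$. Now $a<1$ and $H_t=H_*^{1-a^t}$, where $H_*=n^{\alpha/\alpha_-}$. Put $m=n/H_*=\lambda nH_*^{-3\gamma/2}$. Summation by parts gives $Q_\lambda(\theta^t)-Q_\lambda(0)=\Pi_t-J_t$, where
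$$\Pi_t=\lambda\sum_i|\xi_i^t|^\gamma,\qquad J_t=\tfrac12\|\theta^t\|^2+\sum_ir_i^{t-1}(S_i^t)^2.$$
We shall find a step at which $J_t>2\Pi_t$. The identity
$$\lambda|\xi_i^{t+1}|^\gamma=\gamma^{-\gamma/2}(\lambda|\xi_i^t|^\gamma)^{p/2}\{r_i^t(S_i^{t+1})^2\}^{\gamma/2}\tag{B.4}$$
and Hölder's inequality give
$$\Pi_{t+1}\le C\,\Pi_t^{p/2}J_{t+1}^{\gamma/2}.\tag{B.5}$$

Since $A_t=O(t)$, iterating (B.8) below yields
$$\max_i|\xi_i^t|H_t^{3/2}\le\exp(Cp^t\log L),\qquad \Pi_t\le m\exp(Ca^tL+Cp^t\log L).\tag{B.6}$$
Choose $t_1$ with $p^{t_1}\asymp L^{1/2}$. Then $\Pi_{t_1}\le m\exp(L^\beta)$ for some $\beta\in(1/2,1)$. Choose $\beta'\in(\beta,1)$ and $t_2$ with $p^{t_2}\asymp L^{\beta'}$. Both times are $O(\log L)$.

By (B.9) with constant $f$ and the Cauchy–Schwarz inequality, each interval of length $\lceil L^8D_t\rceil$ contributes at least $1/(4L^4)$ to $\|\theta^t\|^2$. Hence
$$J_t\ge m\exp\{-C(\log L)^2\},\qquad 1\le t\le t_2+1.\tag{B.7}$$

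Suppose $J_t\le2\Pi_t$ for all $t_1<t\le t_2+1$. Then (B.5) gives $\Pi_{t+1}\le C\Pi_t$ for $t_1\le t\le t_2$. Both $\Pi_{t_2}$ and $J_{t_2+1}$ are therefore at most $m\exp(2L^\beta)$. Lemma B.4 now gives $\Pi_{t_2+1}\le m\exp(-cL^{\beta'})$, contradicting (B.7) and the supposition.

At some step, therefore, $Q_\lambda(\theta^t)-Q_\lambda(0)\le-mn^{-o(1)}$. The iteration does not increase $Q_\lambda$, because $z\mapsto z^{\gamma/2}$ is concave. By continuity the same bound holds at every limit point. On the other hand, (E1) implies $Q_\lambda(\theta)-Q_\lambda(0)\ge-(k'+1)L^2/2$ whenever $\theta$ has $k'$ change points. □

### B.3. Technical lemmas

**Lemma B.1.** *For every $\alpha\in(0,1)$ and $t\ge1$:*

(i) *$r^{t-1}$ is $D_t$-dense.*

(ii) *Put $y_i^t=|\xi_i^t|H_t^{3/2}$. If $\delta(i)>L^2D_t$, then $|S_i^t|\le3L\sqrt{D_t}$ and*
$$y_i^t\le C(y_i^{t-1})^p|S_i^t|H_t^{-1/2}\le CL^{1+A_t/2}(y_i^{t-1})^p.\tag{B.8}$$
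*For each fixed $t$, these edges satisfy $|\xi_i^t|\preceq H_t^{-3/2}$.*

(iii) *Everywhere, $|\xi_i^1|\preceq1/h$ and $|\xi_i^2|\preceq1/U$. Outside all $\mathcal C_\ell$, $|\xi_i^2|\preceq1/H_2$.*

**Proof.** Given (i), part (ii) follows from Proposition A.1(iii)–(iv), (B.1) and $H_{t-1}^{-3p/2}/\lambda=H_t^{-2}$. The same proposition gives $|S_i^t|\preceq H_t$ everywhere for $t=1,2$, and (iii) follows.

We prove (i) by induction. For $t=1$ use (E3). Assume it at $t$, and put $d=\lceil L^8D_t\rceil$. Consider an interval of length $d$ on which $\delta>L^2D_t$. The function $F_i=\sum_{j\le i}(\theta_j^t-\mu_j)$ equals $S_i^t+W_i$. By (ii) and (E2), on this interval
$$\max|F-f|\ge\sqrt d/(2L^2)\quad\text{for every affine }f.\tag{B.9}$$
The second differences of $F$ are the $\xi_i^t$, so $\sum|\xi_i^t|\ge d^{-1/2}/(2L^2)$ there. Hölder's inequality gives $\sum r_i^t\ge d^{1-3p/2}/(L^5\lambda)$.

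Any run of $D'\ge Ld$ edges contains at least $D'/(2d)$ such intervals with disjoint interiors. Hence $r^t$ is $D'$-dense whenever $D'\ge\max(Ld,L^3\lambda^{1/2}d^a)$. The number $D_{t+1}$ satisfies this inequality. □

**Lemma B.2.** *With probability going to one, $|\xi_i^1|$ has a unique maximizer $\hat\tau_\ell$ on $\mathcal C_\ell$, and*
$$|\xi^1_{\hat\tau_\ell}|\succeq1/h,\qquad \log\big(|\xi^1_{\hat\tau_\ell}|/|\xi_i^1|\big)\succeq|i-\hat\tau_\ell|/h\quad(i\in\mathcal C_\ell).\tag{B.10}$$
*For the data start, these maximizers have the limit law in Theorem 3.2(i). For the flat start, with probability going to one $\hat\tau_\ell-\tau_\ell$ maximizes $\Delta_\ell Z_\ell$, where $Z_\ell$ is the two-sided random walk*
$$Z_\ell(j)=-\Delta_\ell|j|/2-(W_{\tau_\ell+j}-W_{\tau_\ell}),$$
*extended to all integers by independent errors.*

**Proof.** Drop $\ell$ and assume $\Delta>0$. Let $\bar G$ correspond to the constant weight $\bar r=\bar\rho/\lambda$. Define $\kappa>0$ by $2\cosh\kappa=2+\bar r$, so that $\kappa\sim\sqrt{\bar\rho}/h$. If $i$ is at least $L^2h$ from both ends, the maximum principle gives
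$$\bar G(i,l)=\frac{\exp(-\kappa|i-l|)}{2\sinh\kappa}+O(n^{-10}).\tag{B.11}$$
By Proposition A.1(iii), the other true changes contribute $O(n^{-10})$ to $S^1$ on $\mathcal C$.

*Flat start.* Apply Proposition A.1(v) to the step with data $\epsilon$. It gives $|N_i-N_{i-1}+\epsilon_i|\preceq h^{-1/2}$. Thus, on $\mathcal C$,
$$S^1_{\tau+j}-S^1_\tau=-\Delta\frac{1-\exp(-\kappa|j|)}{2\sinh\kappa}-(W_{\tau+j}-W_\tau)+O(|j|h^{-1/3}).$$
For bounded $j$ this is $Z(j)+o(1)$. By the strong law and (E1), it is at most $-c\min(|j|,h)$ for all $|j|\ge j_0$, with limiting probability arbitrarily close to one when $j_0$ is large.

The maximizer of $Z$ is almost surely unique. Also $S^1_\tau\asymp h$, and the negative part of $S_i^1$ is $\preceq\sqrt h$. Hence the maximizers agree and $S^1_{\hat\tau}-|S_i^1|\ge\min(|i-\hat\tau|,h)/L$, with probability going to one. Since $\xi^1=\bar rS^1$, (B.10) follows.

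*Data start.* The resolvent identity is
$$G^1(i,\tau)-\bar G(i,\tau)=-\sum_l(r_l^0-\bar r)\bar G(i,l)G^1(l,\tau).$$
As a function of $l$, the product of the two Green functions has total variation $\preceq h^2$, by unimodality. Outside $\mathcal C$ it is $O(n^{-10})$. Summation by parts and (E3) bound the difference by $L^C\sqrt h$. Therefore, on $\mathcal C$,
$$|\xi^1_{\tau+j}|=c_n\rho(|\xi^0_{\tau+j}|)\{\exp(-\kappa|j|)+O(h^{-1/3})\},\qquad c_n\asymp1/h.\tag{B.12}$$

Let $\zeta_j=|\epsilon_{\tau+j+1}-\epsilon_{\tau+j}|/(\sigma\sqrt2)$ and $v=e_\infty/(\kappa\log\lambda)$. Define $u$ by $vP(\zeta_1>u)=1$, so $u^2\sim\log\lambda$. The sequence $\zeta_j$ is stationary and 1-dependent, with $P(\zeta_1>z,\zeta_2>z)=o(P(\zeta_1>z))$ as $z\to\infty$. The extremes of such a sequence have the same Poisson limit as in the independent case [11, Chapter 5]. Thus the points $(x_j,y_j)=(j/v,\,u(\zeta_j-u))$ converge to a Poisson process with intensity $\exp(-y)\,dx\,dy$.

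Consider the scores
$$\psi_j=\frac{\log\lambda}{e_\infty}\Big\{\log\frac{\rho(\sigma\sqrt2\zeta_j)}{\rho(\sigma\sqrt2u)}-\kappa|j|\Big\}.$$
They increase with $y_j$, equal $y_j-|x_j|+o(1)$ for bounded $y_j$, and never exceed $3(y_j)_+-|x_j|$. For $A\ge2B>0$, a point with $|x_j|>A$ and $\psi_j>-B$ must have $y_j>|x_j|/6$. Since $P(y_j>y)\le\exp(-y)/v$ for $y\ge0$, the expected number of these points is $O(\exp(-A/6))$.

Consequently the two largest scores and their positions converge to those of a Poisson process in $(x,\psi)$ with intensity $\exp(-|x|-\psi)\,dx\,d\psi$. Its highest point has a standard Laplace position and a positive lead.

With probability going to one, then, the largest value of $\rho(\sigma\sqrt2\zeta_j)\exp(-\kappa|j|)$ exceeds all the others by a factor $1+L^{-2}$. This value diverges in probability. Neither the error in (B.12) nor the $O_p(1)$ term at $j=0$ affects the maximizer, and (B.10) follows. For different $\ell$ the scores use disjoint sets of errors, which gives independence. □

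**Lemma B.3.** *Assume the conditions of Theorem 3.1, $k\ge1$ and (B.10). For all $t\ge CL$, we have $|\xi^t_{\hat\tau_\ell}|\ge c$ for every $\ell$, and $|\xi_i^t|\le C2^{-t}$ at all other edges.*

**Proof.** *Step 1: three facts about one step.* Write $\Gamma_\ell=\Gamma(\tau_\ell)$ and $R_\ell=\sum_{\mathcal I_\ell}r_i$.

First, if $\Gamma_\ell\gg h$, and either $\max_{\ell'}\Gamma_{\ell'}=o(n)$ or (R3) holds, then
$$|S_{\hat\tau_\ell}|\ge c\Gamma_\ell.\tag{B.13}$$
Indeed, $N_{\tau_\ell}$ and $S_{\hat\tau_\ell}-S_{\tau_\ell}$ are $o(\Gamma_\ell)$. In the first case, Proposition A.1(i) shows that the other changes also contribute $o(\Gamma_\ell)$. In the second case, with $g=G(\cdot,\tau_\ell)$, the signal part of $S_{\tau_\ell}$ is
$$\sum_{i>\tau_\ell}(g_{i-1}-g_i)\mu_i-\sum_{i\le\tau_\ell}(g_i-g_{i-1})\mu_i.$$
By (A.1), each set of weights sums to $\Gamma_\ell$ and is non-increasing away from $\tau_\ell$. The expression is therefore $\Gamma_\ell$ times a mixture of the differences in (R3).

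Second, $\Gamma(i)\le G(i,\tau_\ell)+|i-\tau_\ell|$. Proposition A.1 and the Cauchy–Schwarz inequality then give
$$\sum_{\mathcal I_\ell}|\xi_i|\le M_0-1+2L\big(R_\ell^{1/2}+R_\ell|\mathcal I_\ell|^{1/2}\big).\tag{B.14}$$

Third, suppose $1\ll d\ll n$ and $S_i=o(d)$ for $|i-\tau_\ell|\le d$. Comparing the averages of $\theta$ on the two sides of $\tau_\ell$ gives
$$\sum_{|i-\tau_\ell|<d}|\xi_i|\ge|\Delta_\ell|-o(1).\tag{B.15}$$

*Step 2: the second iterate.* For $i\in\mathcal I_\ell$, define
$$M_\ell^t=|\xi^t_{\hat\tau_\ell}|,\qquad x_i^t=\log(M_\ell^t/|\xi_i^t|),\qquad V_\ell^t=\sum_{\mathcal I_\ell}\exp(-x_i^t).$$
Put $p_0=e(M_0)>1$. If $t\ge1$ and $x_i^t\ge0$, the properties of $\rho$ and the Lipschitz bound on $S$ imply
$$x_i^{t+1}\ge\max(p_0x_i^t,\;px_i^t-C)-\log\Big(1+\frac{3L|i-\hat\tau_\ell|}{|S^{t+1}_{\hat\tau_\ell}|}\Big).\tag{B.16}$$

Lemma B.1 gives $R_\ell^1\preceq h^{-1-p}+1/H_2\preceq1/H_2$. By Proposition A.1, $H_2\preceq\Gamma_\ell^2\preceq H_2\ll n$. Hence (B.13) applies, and $M_\ell^2\succeq1/U$. From (B.10), (B.16) and Lemma B.1(iii),
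$$x_i^2\succeq|i-\hat\tau_\ell|/h\ \text{ on }\mathcal C_\ell,\qquad \exp(-x_i^2)\preceq h^{-p/2}\ \text{ on }\mathcal I_\ell\setminus\mathcal C_\ell.\tag{B.17}$$
In particular, $V_\ell^2\preceq h+H_2h^{-p/2}\preceq U$.

*Step 3: induction.* For an outer edge $i$, let $j=j(i)$ be the least index with $\delta(i)\le L^2D_j$. Then $3\le j\le T$. We claim that, for suitable constants $p_1>1$ and $c_0>0$, the following hold for all $t\ge2$:

(a) $x_i^t\ge p_1^{t-2}x_i^2$ on each $\mathcal I_\ell$.

(b) $M_\ell^t\ge\min(M_\ell^2,c_0/V_\ell^2)$, and hence $M_\ell^t\succeq1/U$.

(c) For outer $i$ and $t\ge j-1$, $|\xi_i^t|\le2^{j-1-t}|\xi_i^{j-1}|$.

(d) $\sum_{\mathcal I_\ell}|\xi_i^t|\le M_0$. If $\alpha<\alpha_1$, this sum is also at least $|\Delta_\ell|/2$.

At $t=2$ only (d) needs proof. Use (B.14), and (B.15) with $d=\lfloor L^2D_2\rfloor$, noting that $|S_i^2|\le CD_2$.

Assume the claims at $t$. By (c) and Lemma B.1, outer edges have $r_i^t\preceq H_3^{-2}$. Let $d_0=\lfloor\min(H_3,cn)\rfloor$ with $c$ small, so that $d_0\gg\lambda U^{p-1}$. Proposition A.1(ii) gives
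$$1/\Gamma_\ell^{t+1}\le R_\ell^t+L^C/d_0.\tag{B.18}$$
By (d), $R_\ell^t\le C/\lambda$. If $\alpha<\alpha_1$, then (d) and Hölder's inequality also give $R_\ell^t\succeq1/\Lambda$, so $\Gamma_\ell^{t+1}\preceq H_2+\Lambda$. If $\alpha\ge\alpha_1$, simply use $\Gamma_\ell^{t+1}\le n\le\Lambda$. In both cases, for a constant $A$ independent of $t$,
$$c\lambda\le\Gamma_\ell^{t+1}\le L^A\Lambda.$$
Either this upper bound is $o(n)$ or (R3) is assumed. Thus (B.13) applies at step $t+1$.

For (a), the subtracted term in (B.16) is at most $CL|i-\hat\tau_\ell|/\lambda$. On $\mathcal C_\ell$ this is $o(x_i^t)$ by (B.17). On the rest of $\mathcal I_\ell$, the subtracted term is at most $\{(3p/4-1)_++o(1)\}\log h$, whereas $x_i^t\ge(p/2-o(1))\log h$. Since
$$(3p/4-1)_+<p(p-1)/2,$$
we obtain $x_i^{t+1}\ge p_1x_i^t$ when $p_1$ is close enough to one.

For (b), $e\ge1$ implies $R_\ell^t\le V_\ell^t\rho(M_\ell^t)/\lambda$. By (B.13) and (B.18),
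$$M_\ell^{t+1}\ge c\min\Big\{\frac1{V_\ell^t},\frac{(M_\ell^t)^pd_0}{\lambda L^C}\Big\}\ge\min\{c_0/V_\ell^t,\,2M_\ell^t\}.\tag{B.19}$$
Since $V_\ell^t\le V_\ell^2$, (b) persists.

For (c), Proposition A.1 gives $|S_i^{t+1}|\preceq\Lambda+\sqrt{H_j}$. When $t\ge j-1$, (B.1) shows that $|\xi_i^t|$ is multiplied by a factor
$$\preceq H_{j-1}^{-3(p-1)/2}(\Lambda+\sqrt{H_j})/\lambda\le H_2^{-(p-1)/2}+(H_{j-1}/H_j)^{3/2}\ll1.$$

The upper bound in (d) follows from (B.14), since $H_2\le\lambda^{5/4}$. For the lower bound, take $d=\lceil L^{A+1}\Lambda\rceil\ll\min(n,H_3)$. Then $S_i^{t+1}=o(d)$ in the window of (B.15). The outer edges in that window contribute $\preceq d^2H_3^{-2}\ll1$. This completes the induction.

*Step 4: conclusion.* By (a), (c) and (B.17), all differences other than those at the $\hat\tau_\ell$ are $O(2^{-t})$ after $O(L)$ steps, and $V_\ell^t\le2$. By (B.19), $M_\ell^t\ge c_0/2$ after a further $O(L)$ steps. □

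**Lemma B.4.** *In the setting of the proof of Theorem 3.4, with probability going to one,*
$$\Pi_{t_2+1}\le\exp(-cL^{\beta'})\,\Pi_{t_2}^{p/2}J_{t_2+1}^{\gamma/2}+mn^{-c}.$$

**Proof.** Let $t_0=0$ for the data start and $t_0=1$ for the flat start. Then $\xi^{t_0}$ is centered Gaussian. At distance at least $L^2H_{t_0}$ from the ends, its variances equal a common value $\varsigma^2$ up to a factor $1+O(1/n)$, and its absolute correlations have row sums $O(H_{t_0})$. This is immediate for the data start and follows from (B.11) for the flat start.

Divide the edges into blocks of length $b=\lceil H_{t_0}n^\eta\rceil$, where $\eta>0$ is so small that $b\le H_{t_0+1}n^{-4\eta}$. Put $z=p^{t_2-t_0}\asymp L^{\beta'}$, and let
$$\varphi(s)=E|N(0,1)|^s\asymp s^{s/2}\exp(-s/2),\qquad s\ge1.$$
We discard two kinds of blocks.

Call a block *atypical* if it is among the first two or last two, or if its average of $|\xi_i^{t_0}/\varsigma|^s$ lies outside $[\varphi(s)/2,2\varphi(s)]$ for some $s\in\{\gamma z,pz,p\gamma z\}$. Gebelein's inequality [7] states that the absolute correlation of square-integrable functions of two jointly Gaussian variables is at most that of the variables. With Chebyshev's inequality, it bounds each failure probability by $Cn^{-\eta}\varphi(2s)/\varphi(s)^2=n^{-\eta+o(1)}$. By Markov's inequality, the proportion of atypical blocks is at most $n^{-\eta/2}$, with probability going to one.

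Call a block *weak* if $|S_i^t|\le n^{-\eta}\sqrt{H_t}$ at one of its edges for some $t_0<t\le t_2+1$. For these $t$, (B.6) gives $y_i^t\le n^{o(1)}$. Proposition A.1(v) then gives $|\theta_i^t|\le n^{o(1)}H_t^{-1/2}$. The oscillation of $S^t$ on any block is therefore at most
$$bn^{o(1)}H_t^{-1/2}+L\sqrt b\le n^{-2\eta+o(1)}\sqrt{H_t}.$$
On a weak block, (B.8) gives $y_i^t\le n^{-\eta/2}$ throughout the block at the relevant step. Since $p>1$, it preserves this bound up to $t_2+1$. As $H_{t_2+1}=H_*n^{-o(1)}$, the atypical and weak blocks together contribute at most $mn^{-c}$ to $\Pi_{t_2+1}$.

On each remaining block, $|S^t|$ is constant up to a factor $1+n^{-\eta/2}$ for every $t_0<t\le t_2+1$. The exponents that arise in iterating $|\xi^{t+1}_i|=|\xi_i^t|^p|S_i^{t+1}|/(\gamma\lambda)$ sum to $O(L)$. Hence $|\xi_i^{t_2}|$ is proportional to $|\xi_i^{t_0}|^z$ on the block, up to a factor $1+o(1)$.

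Sum (B.4) over such a block at $t=t_2$. The ratio of this sum to its Hölder bound is at most
$$C\frac{\varphi(p\gamma z)}{\varphi(\gamma z)^{p/2}\varphi(pz)^{\gamma/2}}\le C(p\gamma)^{p\gamma z/4}.$$
Since $p\gamma=1-(1-\gamma)^2<1$, this is at most $\exp(-cL^{\beta'})$. Hölder's inequality across the blocks completes the proof. □
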